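\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\title{Subset--sum data compression under deletions:\\
the critical interaction range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary string of length $N$ is to be recovered, with zero error, from its
energy and from a copy in which $k$ bits have been deleted. The Hamiltonian may
couple up to $w$ consecutive bits, so that $w=1$ is subset--sum coding. For
fixed $k$ and $w$, we prove that there is a sharp transition at $w=k$: the
optimal description length is of order $\log N$ if $w\ge k$, and of order
$\log^2N$ if $w<k$. The construction at $w=k$ is an explicit analogue of the
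Varshamov--Tenengolts checksum for any fixed number of deletions. The converse
holds for couplings in any abelian group, even if only one energy level has to
be decodable. When only pair interactions are permitted, the critical range is
still finite, but it is superlinear: for large $k$, it lies between
$k^{3/2-o(1)}$ and $k^2$.
\end{abstract}

\section{Introduction}

In subset--sum data compression, a string $x\in\{0,1\}^N$ is described by the
number $E(x)=\sum_ia_ix_i$, which is the energy of $N$ non--interacting spins
in a site--dependent field. The scheme is due to Sasamoto \cite{Sas}. Merhav
\cite{Mer} showed that with random weights, and with the composition of $x$
sent as well, decompression becomes unambiguous with high probability as soon
as the rate exceeds the entropy. He also observed that one may use several
sums, and that memoryless side information at the decoder lowers the threshold
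to the conditional entropy. In those problems, interactions between the spins
could not improve the rate.

This paper concerns a problem in which interactions are decisive. The side
information is a copy of $x$ from which $k$ bits have been deleted at unknown
places, with $k$ fixed. There are only $O(N^k)$ candidates for $x$, so random
weights of size $N^{k+1}$ make the error probability vanish. We ask instead
that decompression {\it never} be ambiguous. Call two strings of length $N$
{\it confusable} if they have a common subsequence of length $N-k$. A set
$\calC$ {\it corrects $k$ deletions} if it contains no two distinct confusable
strings, and its {\it redundancy} is $N-\log|\calC|$ (logarithms are to base
2). We call $E$ {\it unambiguous} if each of its level sets corrects $k$
deletions.

For $k=1$, the weights $a_i=i$ are unambiguous. This is the checksum of
Varshamov and Tenengolts \cite{VT}, as analyzed by Levenshtein \cite{Lev}, who
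also showed that the optimal redundancy is of order $\log N$ for every fixed
$k$. Extending this checksum has been difficult. The weights of Helberg and
Ferreira \cite{HF} grow exponentially and give linear redundancy. Explicit
codes of logarithmic redundancy were eventually obtained by combining pattern
matching with hashing \cite{BGZ,CJLW,SB1}; see \cite{GH,EG} for progress on
the constant factor.

Two earlier results are closest to ours. Sima, Raviv and Bruck \cite{SRB}
corrected two deletions by weighted sums over the occurrences of $01$ and $10$,
that is, by a nearest--neighbor interaction. For general $k$, the lemmas of
Sima and Bruck \cite[Lemmas 2, 4 and 5]{SB2} yield logarithmic checksums that
involve windows of $12k$ consecutive bits. These results leave two questions
open. The first is how far the interaction really has to reach, and whether its
range must grow with $k$ at all. The second is whether many--body terms are
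needed, or whether an ordinary Ising Hamiltonian can correct any fixed number
of deletions.

A {\it Hamiltonian of range $w$}, with values in an abelian group $G$, is a
function
\begin{equation}
E(x)=\sum_S a_S\prod_{i\in S}x_i,\qquad a_S\in G,
\end{equation}
where $S$ runs over the nonempty subsets of $\{1,\ldots,N\}$ that fit into $w$
consecutive sites. Up to a constant, every sum of arbitrary site--dependent
functions of $w$ consecutive bits has this form. Since $G$ is arbitrary, any
system of such sums, modular or not, counts as one Hamiltonian. We call $E$
{\it pairwise} if $a_S=0$ for $|S|>2$. Our main result answers the first
question exactly.

\begin{theorem}\label{main}
Fix $k,w\ge1$.
\begin{itemize}
\item[(a)] If $w\ge k$, there is an explicit, integer--valued, unambiguous
Hamiltonian of range $w$ whose values have $O(\log N)$ bits.
\item[(b)] If $w<k$, there is $c>0$ such that the following holds for all
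large $N$. For every abelian group and every Hamiltonian of range $w$, any
level set that corrects $k$ deletions has redundancy at least $c\log^2N$.
\end{itemize}
\end{theorem}

A function with $2^r$ values has a level set of redundancy at most $r$, so (b)
also bounds the description length. Both orders are optimal: the first by
Levenshtein's bound, and the second by a construction of range one in
Appendix B. Thus the optimal description length is
\begin{equation}
\Theta(\log N)\quad\mbox{for }w\ge k,\qquad\qquad
\Theta(\log^2N)\quad\mbox{for }w<k.
\end{equation}
As for the second question, pair interactions do suffice, but for large $k$
they need a much longer range. Below, $\varphi$ is Euler's function.

\begin{theorem}\label{pair}
\begin{itemize}
\item[(a)] For every fixed $k$, the conclusion of Theorem \ref{main}(a) holds
with a pairwise Hamiltonian of range $1+\sum_{s\le k}\varphi(s)$. This range is
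at most $k^2$ when $k\ge2$.
\item[(b)] For every $\epsilon>0$ and every fixed $k\ge k_0(\epsilon)$, the
conclusion of Theorem \ref{main}(b) holds for pairwise Hamiltonians of range
$w\le k^{3/2-\epsilon}$.
\end{itemize}
\end{theorem}

We do not determine the exact exponent in the pairwise case, and we do not
optimize the constants, all of which may depend on $k$ and $w$.

The transition is governed by periodic ground states. Two confusable strings
are, piece by piece, translates of each other by at most $k$ sites. Wherever a
string coincides with its translate by $s$, it has period $s$. For $s\le w$,
such a pattern is, up to translation, the only ground state of a homogeneous
interaction of range $w$. Every defect then costs energy, and this positivity
drives the construction of Section 2. For $s=w+1$ it fails, because the pattern
$0^w1$ has the same window statistics as a mixture of the patterns $0$ and
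$0^{w-1}1$. Section 3 shows that the Hamiltonian must then spend order $\log N$
bits on each of order $\log N$ length scales.

\section{Coding at the Critical Range}

As in \cite{SRB,SB1}, we study the running difference between the pattern
counts of two confusable strings. In those works the patterns are chosen so
that this difference changes sign only a few times, and power sums then detect
it. Windows of length $k$ do not give us this property, and we use the
following lemma instead. The norm is the $\ell_1$ norm.

\begin{lemma}\label{local}
Fix $\tau$ and $C$. There are $O(1)$ explicit integer sequences
$u(1),\ldots,u(N)$, bounded by $N^{O(1)}$, with the following property. Let
$V_1,\ldots,V_N$ be integer vectors with $\|V_i\|\le C$. Suppose that
$\{1,\ldots,N\}$ splits into at most $\tau$ intervals, on each of which either
\begin{itemize}
\item[(I)] $V_i$ never vanishes, or
\item[(II)] there is a vector $\ell$ with entries in $\{0,\pm1\}$ such that
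$\ell\cdot V_i\ge1$ whenever $V_i\ne0$.
\end{itemize}
If $\sum_iu(i)V_i=0$ for each of the sequences $u$, then all the $V_i$ vanish.
\end{lemma}

\begin{proof}
Take the least $H$ with $2^H>2N+1$, and regard $1,\ldots,2^H-1$ as the nodes of
a complete binary search tree. The height $v(y)$ of node $y$ is the exponent of
2 in $y$. Identify site $i$ with node $2i$, so that the boundaries between
sites are leaves. For a large integer $\Lambda=\Lambda(\tau,C)$, put
\[
\pi_\Lambda(y)=\sum_a\mbox{sgn}(y-a)\Lambda^{v(a)},
\]
the sum being over the proper ancestors $a$ of $y$. Our sequences are
\begin{equation}\label{seq}
u(y)=\Lambda^{v(y)}\,\pi_\Lambda(y)^\alpha\,\pi_{\Lambda^2}(y)^\beta,
\qquad \alpha,\beta\ge0,\quad\alpha+2\beta\le4(\tau+1).
\end{equation}
In the rest of this proof, implied constants do not depend on $\Lambda$.

Let $t$ be one of the at most $\tau+1$ leaves that bound the given intervals.
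For a site $y$, let $h=h(y,t)$ be the height of the lowest common ancestor of
$y$ and $t$. Then
\[
\pi_\Lambda(y)-\pi_\Lambda(t)=[\delta+O(1/\Lambda)]\Lambda^h,
\]
where $\delta\in\{\pm1,\pm2\}$ has the sign of $y-t$. Set
$A=(\pi_\Lambda(y)-\pi_\Lambda(t))^2$ and
$B=\pi_{\Lambda^2}(y)-\pi_{\Lambda^2}(t)$, and define
\[
g_t^\pm(y)=(A\pm B)(A\pm2B)
=\left[\delta^2(\delta\pm1)(\delta\pm2)+O(1/\Lambda)\right]\Lambda^{4h}.
\]
The leading coefficient is 6 or 48 when $\pm(y-t)>0$, and is zero otherwise.

Let $W(y)=\Lambda^{v(y)}\prod_t\Lambda^{4h(y,t)}$. Among the given intervals,
choose $J$ with the largest mass $\mu=\sum_{y\in J}W(y)\|V_y\|$, and suppose
that $\mu>0$. Put $g(y)=\Lambda^{v(y)}\prod_tg_t^\pm(y)$, where each sign is
the side of $t$ on which $J$ lies. Then $W\le g\le O(W)$ on $J$, and
$|g|=O(W/\Lambda)$ elsewhere. Since $g$ is a linear combination of the
sequences (\ref{seq}), we have $\sum_yg(y)V_y=0$, and hence
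\begin{equation}\label{small}
\Big\|\sum_{y\in J}g(y)V_y\Big\|=O(\mu/\Lambda).
\end{equation}

If $J$ is of type (II), taking the inner product with $\ell$ shows that the
left side is at least $\mu/C$. If $J$ is of type (I), let $y^*$ be the lowest
common ancestor of its sites, which is itself a site of $J$. We have
$h(y,t)\le h(y^*,t)$ for all $y\in J$ and all $t$, and at most $2^j$ nodes lie
$j$ levels below $y^*$. Therefore
\[
\sum_{y\in J\setminus\{y^*\}}W(y)\le W(y^*)\sum_{j\ge1}(2/\Lambda)^j
=O(W(y^*)/\Lambda).
\]
As $V_{y^*}\ne0$, the left side of (\ref{small}) is at least
$W(y^*)/2\ge\mu/(4C)$. Both cases contradict (\ref{small}) when $\Lambda$ is
large.
\end{proof}

Extend all strings by zeros in both directions. If $x$ and $x'$ are confusable,
the undeleted positions of $x'$ form at most $2k+1$ intervals, on each of which
$x'_j=x_{j-s}$ for some shift $|s|\le k$. So $\{1,\ldots,N\}$ splits into
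$O(1)$ single sites and at most $2k+1$ {\it aligned intervals}, where the
relation $x'_j=x_{j-s}$ holds on the interval and on any prescribed bounded
margin around it. A single site is always of type (I) or (II). When treating an
aligned interval we may assume $s\ge0$, since exchanging $x$ and $x'$ only
changes the sign of the vectors $V_i$ below.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $e(x,j)\in\Z^{2^k}$ be the unit vector indexed by the window
$x_{j-k+1}\cdots x_j$, and let $F_i(x)=\sum_{j=1}^ie(x,j)$. The encoder
computes the vectors
\begin{equation}\label{check}
\sum_{i=1}^Nu(i)F_i(x)
\end{equation}
for the sequences $u$ of Lemma \ref{local}. Up to additive constants, their
$O(1)$ coordinates are Hamiltonians of range $k$, bounded by $N^{O(1)}$. Using
them as digits in a base of size $N^{O(1)}$ merges them into one such
Hamiltonian.

Let $x,x'$ be confusable and have the same values (\ref{check}). Put
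$V_i=F_i(x)-F_i(x')$. On an aligned interval $J$ we have
$V_i-V_{i-1}=e(x,i)-e(x,i-s)$, and so
\begin{equation}\label{debt}
V_i=\sum_{i-s<j\le i}e(x,j)-\delta,\qquad i\in J,
\end{equation}
for a constant vector $\delta$. It follows that $\|V_i\|=O(1)$ for all $i$. If
$s=0$, then $V$ is constant on $J$, so $J$ is of type (I) or (II). It remains
to show that $J$ is of type (II) when $s\ge1$ and $V_i=0$ for some $i\in J$.

The successive windows of $x$ are the edges of a walk in the de Bruijn graph,
whose vertices are the words of length $k-1$. The starting vertex of a walk and
its edge counts determine its last vertex. Hence $V_i=0$ gives
\[
x_{i-k+2}\cdots x_i=x'_{i-k+2}\cdots x'_i=x_{i-s-k+2}\cdots x_{i-s}.
\]
Thus $\delta$ counts the windows in one period of a sequence $P$ of period $s$.
Any $s$ consecutive bits of $P$ contain the same number of ones. Since
$s\le k$, any $k-1$ consecutive bits of $P$ therefore determine the next one.
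It follows that a walk of $s$ edges, all of them windows of $P$, traces exactly
one period of $P$ and has count vector $\delta$.

By (\ref{debt}), every nonzero $V_{i'}$ with $i'\in J$ thus has a positive
entry at a window that does not occur in $P$, and none of its entries at such
windows is negative. So (II) holds, with $\ell$ the indicator of these windows.
Lemma \ref{local} gives $V\equiv0$, whence $x=x'$.
\end{proof}

The decoder may test all $O(N^k)$ candidates, which takes polynomial time. The
same method applies in three further situations.

\step{1. Pair interactions: proof of Theorem \ref{pair}(a).}
Let $f(z)=\sum_lf_lz^l$ be the least common multiple of the polynomials
$z^s-1$, $s\le k$. Its degree is $\sum_{s\le k}\varphi(s)$, and its roots are
simple $Q$--th roots of unity, where $Q=k!$. Put $y_j=\sum_lf_lx_{j-l}$, and
now let $F_i(x)$ list the numbers
\[
y_j\quad(i-3Q<j\le i),\qquad\qquad\sum_{l\le j}y_l^2\quad(i-3Q-k<j\le i).
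\]
Then (\ref{check}) is pairwise and has the stated range. On an aligned
interval, the coordinates of $V_i=F_i(x)-F_i(x')$ are
\[
y_j-y_{j-s}\qquad\mbox{and}\qquad D_j=\sum_{j-s<l\le j}y_l^2-\delta,
\]
with $\delta$ constant. Again $V$ is bounded, and the case $s=0$ is immediate.

Let $s\ge1$, and suppose that $V_i=0$ somewhere on the interval. For
$i-3Q<j\le i$, the string $x$ then obeys the linear recurrence given by
$(1-z^s)f(z)$. On the sites involved, it follows that
$x_j=\alpha_j+j\beta_j$, where $\alpha$ and $\beta$ have period $Q$ and $f$
annihilates $\alpha$. The bits $x_j,x_{j+Q},x_{j+2Q}$ form an arithmetic
progression with difference $Q\beta_j$, which forces $\beta=0$. Thus $y_j=0$
for $i-3Q<j\le i$, and $D_i=0$ gives $\delta=0$.

Throughout the interval, each $D_j$ is now a sum of squares of integers. If all
the $D$--coordinates of some $V_{i'}$ vanish, so do the $y_l$ that they
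involve, and then $V_{i'}=0$. Hence (II) holds, with $\ell$ the indicator of
the $D$--coordinates. By Lemma \ref{local}, confusable strings with equal
checksums have the same $y_1,\ldots,y_N$. Since $f_0=\pm1$, they are equal.
\qed

\step{2. Insertions and substitutions.}
Let the side information arise from at most $k$ insertions and deletions in
total, together with a fixed number of substitutions. Two strings of length $N$
consistent with it are related by at most $2k$ insertions and deletions,
equally many of each kind, and by $O(1)$ substitutions. Their shifts are
therefore still at most $k$. Both constructions work with larger $\tau$ and
$C$, and with no increase in the range.

\step{3. Larger alphabets.}
Over a fixed finite alphabet, one applies either construction to the indicator
string of each letter. The range is unchanged and the length is still
$O(\log N)$.

\section{Coding Below the Critical Range}

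We prove Theorems \ref{main}(b) and \ref{pair}(b) together. Let $\calC$ be a
level set that corrects $k$ deletions and has redundancy at most $r$, where we
may assume $1\le r\le\log^2N$. Appendix A supplies an interval $I$ of length at
least $N^{1/16}$ with two properties:
\begin{itemize}
\item[(F1)] every word on $I$ is the restriction of a member of $\calC$;
\item[(F2)] the set $\Sigma$ of all subset sums of the couplings $a_S$,
$S\subseteq I$, has at most $2^\rho$ elements, where $\rho=O(r)$ is a positive
integer.
\end{itemize}
By (F1), two distinct confusable strings supported in $I$, and vanishing on its
first and last $w$ sites, cannot have the same energy. Otherwise we could
complete one of them to a member of $\calC$ and then substitute the other. We
will deduce that $\rho\ge c\log^2N$.

\step{Sliding a defect.}
We work in one of two settings.
\begin{itemize}
\item[(A)] For Theorem \ref{main}(b), a configuration is {\it admissible} if
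its ones are at mutual distance at least $w$. We put $\calS=\{\{0\}\}$.
\item[(B)] For Theorem \ref{pair}(b), every configuration is admissible. We put
$\calS=\{\{0,d\}:0\le d<w\}$.
\end{itemize}
Let $e_S$, $S\in\calS$, be the unit vectors of $\Z^\calS$. Define
\[
\Phi_x=\sum_{i\in\Z}\sum_{S\in\calS}z^ie_S\prod_{j\in S}x_{i+j},
\qquad\qquad\langle z^ie_S\rangle=a_{S+i},
\]
and extend the bracket additively. In both settings,
$E(x)=\langle\Phi_x\rangle$ for admissible $x$ supported in $I$.

A {\it background} $P$ is an admissible periodic configuration, specified by
its period word $\omega$ on the sites $[0,s)$. A {\it defect} of $P$ is an
admissible $x$ that differs from $P$ at finitely many sites. It is
{\it nontrivial} if $x\ne P$. Its {\it signature} is the vector of Laurent
polynomials $\Phi_x-\Phi_P$, and its {\it sliding energy} is
\[
\langle(1-z^s)(\Phi_x-\Phi_P)\rangle=\langle\Phi_x-z^s\Phi_x\rangle .
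\]
This is the energy lost when the defect moves one period to the right.

We will use finitely many backgrounds $P_1,\ldots,P_n$, with period words
$\omega_j$ of lengths $s_j$. Let $Q=\prod_js_j$. A {\it block} is an interval
$[a,b)$ with $Q$ dividing $a$ and $b$, lying in $I$ and avoiding its first and
last $w$ sites. A defect {\it in} a block differs from its background only
inside the block, at distance more than $w+Q$ from its ends. Such sliding
energies lie in $\Sigma-\Sigma$. Defects of one background in disjoint blocks
can be merged, and their sliding energies then add.

Our backgrounds will satisfy
\begin{equation}\label{budget}
\sum_{j=1}^ns_j-\sum_{j=1}^{n-1}\mbox{LCS}(\omega_j,\omega_{j+1})\le k,
\end{equation}
where LCS is the length of a longest common subsequence. Take $n$ adjacent
blocks and a nontrivial defect of $P_j$ in the $j$--th one. Before and after
all the defects slide, the contents of these blocks have the form
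\[
v_1\omega_1\,v_2\omega_2\cdots v_n\omega_n
\qquad\mbox{and}\qquad
\omega_1v_1\,\omega_2v_2\cdots\omega_nv_n .
\]
Padded with zeros, these strings are distinct, and they are confusable by
(\ref{budget}). Consequently,
\begin{equation}\label{nozero}
\mbox{the $n$ sliding energies cannot add up to zero.}
\end{equation}

\step{Choosing the backgrounds.}
Call a vector of Laurent polynomials {\it allowed} for a background $P$ of
period $s$ if it is a finite sum of vectors of the following kinds:
\begin{itemize}
\item[(i)] signatures of defects of $P$;
\item[(ii)] multiples $(1-z^s)h$, where $h$ has integer coefficients;
\item[(iii)] in setting (B), the part $g_{P'}$ of $\Phi_{P'}-\Phi_P$ with
exponents in $[0,s)$, where $P'$ is any configuration of period $s$.
\end{itemize}

We also attach a vector $q$ to $P$. For $0\le i<s$, $S\in\calS$ and
$U\subseteq S+i$, form a defect by clearing $[i-2w,i+2w]$ and placing ones on
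$U$. By inclusion--exclusion, the alternating sum of these signatures over $U$
is $z^ie_S$. Let $q$ be twice the sum of these signatures over all $i,S,U$.
Then $q$ has the following property:
\begin{itemize}
\item[(R)] if $h$ has exponents in $[0,s)$ and coefficients in $\{0,\pm1\}$,
then $q+h$ is a sum of $O(1)$ signatures, at least one of which belongs to a
nontrivial defect.
\end{itemize}
Write $q_j$ for the vector attached to $P_j$.

\begin{lemma}\label{chain}
Under the hypotheses of Theorem \ref{main}(b) or Theorem \ref{pair}(b), there
are $n\ge2$ backgrounds satisfying (\ref{budget}), and pairs $(f_i,\bar f_i)$,
$1\le i\le\nu$, all independent of $N$, such that
\begin{itemize}
\item[(a)] $f_i$ and $\bar f_i$ are allowed for a common background
$P_{j(i)}$;
\item[(b)] $f_i+\bar f_i$ is a rational combination of $f_1,\ldots,f_{i-1}$;
\item[(c)] every $q_j$ is a rational combination of $f_1,\ldots,f_\nu$.
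\end{itemize}
\end{lemma}

\begin{proof}
In both settings take $\omega_1=0$, so that $s_1=1$. It suffices to find pairs
that satisfy (a), and whose {\it values at $z=1$} satisfy (b) and span
$\Q^\calS$. Indeed, we can then put at the head of the list the pairs
$\pm(1-z)z^ie_S$, for all $S$ and a large finite range of $i$. These are
allowed for $P_1$, and they generate all the relevant vectors that vanish at
$z=1$.

In setting (A), take $n=2$ and $\omega_2=0^w1$. The left side of
(\ref{budget}) is $w+1\le k$. Replacing $w$ consecutive spacings of length
$w+1$ by $w+1$ spacings of length $w$ gives an admissible defect with one extra
one. Erasing a one gives a defect with one fewer. Their signatures equal $+1$
and $-1$ at $z=1$, so this single pair suffices.

In setting (B), we use Singer's theorem \cite{Sin}: for a prime $p$ and
$s=p^2+p+1$, there is a set of $p+1$ residues modulo $s$ in which each nonzero
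residue occurs exactly once as a difference. Let $\omega_2,\ldots,\omega_n$ be
the indicators of such sets for the primes $p\le\sqrt k/2$ with
$p\equiv1\pmod 3$, in increasing order. Matching only the zeros shows that the
left side of (\ref{budget}) is at most $s_n+\sum_p(p+1)$, which is at most $k$
for large $k$.

Fix one of these backgrounds $P$, and let $P'$ range over all sets of $p+1$
residues. The $d$--th coordinate of $g_{P'}(1)$ is
$|P'\cap(P'+d)|-|P\cap(P+d)|$. It vanishes if $s$ divides $d$. Otherwise its
mean over $P'$ is $p(p+1)/(s-1)-1=0$. Hence $\sum_{P'}g_{P'}(1)=0$, and we pair
each $g_{P'}$ with the sum of all the others.

We claim that, as $P$ and $P'$ vary, the $g_{P'}(1)$ span the hyperplane on
which coordinate $d=0$ vanishes. Let $(0,c_1,\ldots,c_{w-1})$ be orthogonal to
all of them. For one period $s$, put
$\kappa(a)=\sum_{d\equiv a}c_d+\sum_{d\equiv-a}c_d$, with congruences modulo
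$s$. Then the sum of $\kappa(i-j)$ over the two--element subsets $\{i,j\}$ of
$P'$ does not depend on $P'$. Exchanging an element $i$ for $j$ gives
\[
\sum_{u\in U}[\kappa(i-u)-\kappa(j-u)]=0
\]
for every set $U$ of $p$ residues other than $i,j$. Since $0<p<s-2$, each term
is zero. So $\kappa$ is constant on the nonzero residues, and therefore
\[
\hat c(\theta)=\sum_{d=1}^{w-1}c_d(\theta^d+\theta^{-d})
\]
is constant on the $s$--th roots of unity other than 1. Each of
$s_2,\ldots,s_n$ is divisible by 3, so the constant is the same for all of
them. Thus $\hat c$ takes one value at no fewer than
$\sum_{j\ge2}\varphi(s_j)=k^{3/2-o(1)}$ points. Here we used the prime number
theorem for the progression $1\bmod3$, and $\varphi(s)=s^{1-o(1)}$. For large
$k$ this number exceeds $2w-2$, so $\hat c$ is constant and all $c_d$ vanish.
This proves the claim.

Finally, append the signatures obtained by adding a one to $P_2$ and by erasing
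a one from it. At $z=1$ their coordinates $d=0$ are $+1$ and $-1$. This pair
satisfies (b) and completes the span.
\end{proof}

\step{Realizing integer combinations.}
A {\it $T$--combination} for $P_j$ is a vector
\[
\gamma q_j+\sum_{i:\,j(i)=j}(\alpha_if_i+\bar\alpha_i\bar f_i),
\qquad1\le\gamma\le T,\quad0\le\alpha_i,\bar\alpha_i\le T,
\]
with integer coefficients. A site can hold only one bit, but the next lemma
shows that (F2) lets binary configurations imitate all these multiplicities.
Let $\mathcal M$ be the group generated by the $q_j$, $f_i$ and $\bar f_i$.

\begin{lemma}\label{real}
There is a constant $C_1$ such that, for $T\ge2$, every block of length at
least $(T\rho)^{C_1}$ has a homomorphism $\psi:\mathcal M\to G$ with the
following property. For every $j$ and every $T$--combination $y$ for $P_j$,
the element $\psi(y)$ is the sliding energy of a nontrivial defect of $P_j$ in
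that block.
\end{lemma}

\begin{proof}
We first work in a short block, of length $O(T\rho)$, and represent each value
as a {\it sum} of sliding energies. For multiples $A<B$ of $Q$ well inside the
short block, to be chosen below, put $\psi_0(f)=\langle(z^A-z^B)f\rangle$. With
$s=s_j$,
\begin{equation}\label{tele}
\psi_0(f)=\sum_{A\le i<B,\ s\mid i}\langle(1-z^s)z^if\rangle .
\end{equation}
For $f$ of kind (i), this is a sum of sliding energies. For $f$ of kind (ii),
$\psi_0(f)$ is a {\it boundary term}
\begin{equation}\label{bdry}
\langle(1-z^s)(z^Ah+z^Bh')\rangle ,
\end{equation}
where $h,h'$ have bounded coefficients and exponents in $[-D,D)$, for a
constant $D$. For $f=g_{P'}$, it is such a boundary term plus the sliding
energy of the defect that equals $P'$ on $[A,B)$. Hence, for a
$T$--combination $y$, the element $\psi_0(y)-\psi_0(q_j)$ is a sum of
$O(T(B-A))$ sliding energies and one term (\ref{bdry}) with coefficients
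$O(T)$.

We choose $A$ and $B$ so as to absorb this last term. Fix a multiple $m$ of $Q$
near the middle of the short block. Let $\Sigma_j(a)$ be the set of subset sums
of the elements
\[
\xi_{i,S}=\langle(1-z^{s_j})z^ie_S\rangle,\qquad a\le i<m,\quad S\in\calS.
\]
These sets grow as $a$ decreases, and have at most $2^{2\rho}$ elements. Given
$0<\eta<1$, there is therefore a multiple $A\le m-D$ of $Q$, within distance
$O(\rho/\eta)$ of $m$, such that
\[
|\Sigma_j(A-D)|\le(1+\eta)|\Sigma_j(A+D)|\qquad\mbox{for all }j.
\]
Write $X=\Sigma_j(A+D)$. The function $\xi\mapsto|(X+\xi)\setminus X|$ is even
and subadditive, and it is at most $\eta|X|$ at each $\xi_{i,S}$ with
$A-D\le i<A+D$. So any signed sum of fewer than $1/\eta$ such elements, with
repetitions allowed, belongs to $X-X$. Take $1/\eta$ to be a large constant
times $T$, and choose $B$ in the same way to the right of $m$.

Now (\ref{bdry}) equals $\langle(1-z^s)H\rangle$, where $H$ has exponents in
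$[A,B)$ and coefficients in $\{0,\pm1\}$. Cut $H$ into pieces of length $s$ and
add them to the terms of (\ref{tele}) with $f=q_j$. By (R), $\psi_0(y)$ is a
sum of $Y=O(T^2\rho)$ sliding energies in the short block. We list a nontrivial
defect first, and pad with trivial ones so that $Y\ge2$ is the same in all
cases.

It remains to place these $Y$ summands at disjoint locations. For this we use
the sunflower device of Erd\H os and S\'ark\"ozy \cite{ES}. Each short block
has produced an array of sliding energies, indexed by $(j,y,l)$ with
$1\le l\le Y$. Let $Z=(T\rho)^{O(1)}$ be the size of the array, put
$t=2\rho Z$, and take $M=2t^2Y$ disjoint short blocks. The sum of the arrays
over any set of short blocks has entries in $\Sigma-\Sigma$, so it takes at
most $2^t$ values. Some value is therefore attained by at least
\[
2^{-t}\binom Mt\ge(tY)^t>t!\,(Y-1)^t
\]
sets of size $t$. By the Erd\H os--Rado theorem \cite{ER}, more than
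$t!(Y-1)^t$ sets of size $t$ include $Y$ sets whose pairwise intersections all
coincide. Removing their common part leaves disjoint nonempty sets
$U_1,\ldots,U_Y$ of short blocks with equal array sums.

Let $\psi$ be the sum of the maps $\psi_0$ over $U_1$. Given $j$ and $y$, use
the $l$--th defect in every short block of $U_l$, for $l=1,\ldots,Y$. The
merged defect is nontrivial and has sliding energy $\psi(y)$. The total length
used is $(T\rho)^{O(1)}$.
\end{proof}

\step{Growth across scales.}
For a small constant $\zeta>0$, set
\[
K=\lfloor N^\zeta\rfloor,\qquad H=\lfloor\log_nK\rfloor,\qquad
R_i=K^{4(\nu-i+1)}\ \ (0\le i\le\nu),\qquad T=R_0.
\]
Since $\rho=O(\log^2N)$, we can choose $\zeta$ so that $I$ contains $n^H$
adjacent blocks to which Lemma \ref{real} applies. Let $\psi_b$ be the
homomorphism of block $b$. Arrange the blocks, in order, as the leaves of a
complete $n$--ary tree. For a node $J$ of height $t$, regarded as a set of
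blocks, define
\[
B_i(J)=\Big\{\sum_{b\in J}\alpha_b\psi_b(f_i):\ \alpha_b\in\Z,\
|\alpha_b|\le2^tR_i\Big\},\qquad1\le i\le\nu.
\]
Note that $2^t\le K$. Write $\alpha=\alpha^+-\alpha^-$ for the decomposition
into positive and negative parts. Since
$\alpha f_i=(q_{j(i)}+\alpha^+f_i)-(q_{j(i)}+\alpha^-f_i)$, every element of
$B_i(J)$ is a difference of two sliding energies. Thus
\begin{equation}\label{box}
|B_i(J)|\le2^{4\rho}.
\end{equation}

We claim that every internal node $J$ has a child $J'$ with
$|B_i(J)|\ge K|B_i(J')|$ for some $i$. Suppose not, and assign the background
$P_j$ to the blocks of the $j$--th child. For $i=\nu,\nu-1,\ldots,0$, we
construct $(R_i/K)$--combinations $y_b$ for the assigned backgrounds, and
integers $|\beta_{b,l}|\le R_i/K$, such that
\begin{equation}\label{ind}
\sum_{b\in J}\psi_b(y_b)=\sum_{b\in J}\sum_{l\le i}\beta_{b,l}\psi_b(f_l).
\end{equation}
Let $C_0$ be a common denominator for Lemma \ref{chain}(b) and (c). For
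$i=\nu$, take $y_b=C_0q_j$ in the $j$--th child.

Given (\ref{ind}) for some $i\ge1$, put $\xi=\sum_b\beta_{b,i}\psi_b(f_i)$ and
let $J'$ be child number $j(i)$. The $K$ translates $\lambda\xi+B_i(J')$,
$0\le\lambda<K$, all lie in $B_i(J)$. By our supposition, two of them meet.
This gives a relation
\[
\lambda\xi+\sum_{b\in J'}\alpha_b\psi_b(f_i)=0,
\qquad1\le\lambda<K,\quad|\alpha_b|\le KR_i.
\]
Put $\alpha_b=0$ outside $J'$, and replace $y_b$ by
\[
C_0\left(\lambda y_b+\alpha_b^+f_i+\alpha_b^-\bar f_i\right)
=C_0(\lambda y_b+\alpha_bf_i)+\alpha_b^-C_0(f_i+\bar f_i).
\]
The relation cancels the terms with $l=i$ in (\ref{ind}), while
$C_0(f_i+\bar f_i)$ is an integer combination of $f_1,\ldots,f_{i-1}$. All the
new coefficients are $O(KR_i)$, which is less than $R_{i-1}/K$ for large $N$.
This completes the induction.

At $i=0$ we have $\sum_b\psi_b(y_b)=0$. Realize each $\psi_b(y_b)$ by Lemma
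\ref{real}, and merge the defects within each child. The result contradicts
(\ref{nozero}), and the claim follows.

Since $B_i(J')\subseteq B_i(J)$ for all $i$ and all children $J'$, there is a
path from the root to a leaf along which $\prod_i|B_i|$ drops by a factor of at
least $K$ at each step. By (\ref{box}),
\[
4\nu\rho\ge H\log K\ge c\log^2N
\]
for a constant $c>0$. As $\rho=O(r)$, this proves Theorems \ref{main}(b) and
\ref{pair}(b). \qed

\section*{Appendix}

\subsection*{A. Finding the Interval $I$}

Let $X$ be uniform on a level set of density at least $2^{-r}$. Consider an
array of {\it cells}, with $M$ rows and $n$ columns. Each cell is a set of $a$
sites, and no coupling involves two cells. Call a row {\it good} if each
assignment of bits to its cells has probability at least $2^{-an}/4$. We first
show that
\begin{equation}\label{rows}
\mbox{all but at most $4^{a+2}n^2r$ rows are good.}
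\end{equation}

Given the bits outside the array, the energy is a constant plus one term for
each column. Let $Y$ consist of the outside bits and of these $n$ terms. Given
$Y$, the columns are independent. Since the total energy is fixed, $Y$ is
determined by the bits outside any one column. The conditional entropy of a
column given $Y$ is therefore at least $Ma-r$. Consequently, the row deficits
\[
\Delta_b=\sum_{t=1}^n[a-H(X_{b,t}\mid Y)]
\]
add up to at most $nr$, where $X_{b,t}$ is the content of cell $(b,t)$ and $H$
denotes entropy.

Let $\epsilon_t$ be the total variation distance between the law of $X_{b,t}$
given $Y$ and the uniform law. By the Pinsker and Cauchy--Schwarz inequalities,
the mean of $\sum_t\epsilon_t$ is at most $\sqrt{n\Delta_b}$. If this is at
most $2^{-a-2}$, then $\sum_t\epsilon_t\le2^{-a-1}$ with probability at least
$1/2$. On that event, every assignment has conditional probability at least
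$\prod_t(2^{-a}-\epsilon_t)\ge2^{-an}/2$, so the row is good. This proves
(\ref{rows}).

Now take as many adjacent intervals of length $4wn$ as fit into
$\{1,\ldots,N\}$, where $n=\lfloor N^{1/4}\rfloor$. For each of the $4w$
possible offsets, lay down cells of length $3w$ separated by gaps of length
$w$. The cells contained in one interval form a row. There are of order
$N^{3/4}$ rows, so by (\ref{rows}) some interval $I'$ is good for all offsets.

Fix an offset, and consider assignments $u$ to the cells of $I'$ that vanish
outside the middle third of each cell. The total energy is $E(u)$ plus the
energy of the remaining bits. Each $u$ is completed to a member of $\calC$ by
at least a fraction $2^{-r-2}$ of the assignments to the remaining bits.
Different values of $E(u)$ have disjoint sets of completions, so $E(u)$ takes
at most $2^{r+2}$ values.

Group the couplings in $I'$ that avoid its first and last $2w$ sites into
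$O(1)$ classes under translation by multiples of $4w$. For a suitable offset,
each class lies in the middle thirds. By inclusion--exclusion, a subset sum
within one class is a signed sum of at most $2^w$ of the above energies. Hence
all these couplings together have $2^{O(r)}$ subset sums. So (F2) holds for
every subinterval of $I'$ away from its ends.

For (F1), fix one offset. Choose at least $N^{1/6}$ disjoint such subintervals,
each made of $\lfloor N^{1/16}\rfloor$ cells and as many gaps. Suppose that
each of them has a word that occurs in no member of $\calC$. Freeze all the
cells of $I'$ in agreement with these words. Since $I'$ is good, what remains
is a level set of density at least $2^{-r-2}$ in the unfrozen bits. Apply
(\ref{rows}) to it, with the gaps as cells and the subintervals as rows. Only
$O(N^{1/8}\log^2N)$ rows fail to be good, so one of the excluded words does
occur. This contradiction shows that some subinterval $I$ satisfies (F1).

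\subsection*{B. A Matching Construction of Range One}

We use the multilevel scheme of \cite{IMS}, with a linear deterministic hash.
For a word $u$, let $h(u)$ list the number of ones and the sum of their
positions in each residue class modulo each $s\le k$.

Suppose that $u$ and $u'$ are substrings of one string, of equal length and
displaced by $1\le s\le k$. Then $h(u)=h(u')$ implies $u=u'$. Indeed, in one
class modulo $s$ they read $y_0\cdots y_{m-1}$ and $y_1\cdots y_m$. Equality of
the counts gives $y_0=y_m$. Equality of the position sums then gives
$y_1+\cdots+y_{m-1}=(m-1)y_m$, so all the $y_j$ are equal.

Pad $x$ with zeros until its length is a power of two. For each dyadic length,
cut $x$ into pieces $x^{(1)},x^{(2)},\ldots$ of that length, and send
\[
\sum_jj^eh(x^{(j)}),\qquad0\le e<4k.
\]
These are $O(\log N)$ subset sums of $O(\log N)$ bits each. They merge into one
subset sum of $O(\log^2N)$ bits.

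Let $x,x'$ be confusable and have the same sums. At the top level their hashes
agree. Suppose that all hashes agree at some level. All but at most $2k$ pieces
of $x'$ are substrings of $x$ displaced by at most $k$, and so they equal the
corresponding pieces of $x$. At the next level, at most $4k$ hashes can
therefore differ. Since Vandermonde matrices are invertible, none does. At the
last level this says that $x=x'$.

\begin{thebibliography}{99}
\bibitem{Sas} T.~Sasamoto, ``Phase transitions of subset sum and Shannon's
limit in source coding,'' {\it Physica A} 321 (2003), 369--374.
\bibitem{Mer} N.~Merhav, ``Subset--sum phase transitions and data
compression,'' {\it J.\ Stat.\ Mech.} (2011), P09017.
\bibitem{VT} R.~R.~Varshamov and G.~M.~Tenengolts, ``Codes which correct single
asymmetric errors,'' {\it Avtomatika i Telemekhanika} 26 (1965), 288--292.
\bibitem{Lev} V.~I.~Levenshtein, ``Binary codes capable of correcting
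deletions, insertions, and reversals,'' {\it Soviet Physics Doklady} 10 (1966),
707--710.
\bibitem{HF} A.~S.~J.~Helberg and H.~C.~Ferreira, ``On multiple
insertion/deletion correcting codes,'' {\it IEEE Trans.\ Inform.\ Theory} 48
(2002), 305--308.
\bibitem{BGZ} J.~Brakensiek, V.~Guruswami and S.~Zbarsky, ``Efficient
low--redundancy codes for correcting multiple deletions,'' arXiv:1507.06175.
\bibitem{CJLW} K.~Cheng, Z.~Jin, X.~Li and K.~Wu, ``Deterministic document
exchange protocols, and almost optimal binary codes for edit errors,''
arXiv:1804.05776.
\bibitem{SB1} J.~Sima and J.~Bruck, ``Optimal $k$--deletion correcting codes,''
arXiv:1910.12247.
\bibitem{GH} V.~Guruswami and J.~H{\aa}stad, ``Explicit two--deletion codes
with redundancy matching the existential bound,'' arXiv:2007.10592.
\bibitem{EG} E.~En Gad, ``Polynomially larger deletion codes by linear hashing
of substring counts,'' arXiv:2609.19493.
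\bibitem{SRB} J.~Sima, N.~Raviv and J.~Bruck, ``Two deletion correcting codes
from indicator vectors,'' {\it IEEE Trans.\ Inform.\ Theory} 66 (2020),
2375--2391.
\bibitem{SB2} J.~Sima and J.~Bruck, ``Trace reconstruction with bounded edit
distance,'' arXiv:2102.05372.
\bibitem{Sin} J.~Singer, ``A theorem in finite projective geometry and some
applications to number theory,'' {\it Trans.\ Amer.\ Math.\ Soc.} 43 (1938),
377--385.
\bibitem{ES} P.~Erd\H os and A.~S\'ark\"ozy, ``Arithmetic progressions in
subset sums,'' {\it Discrete Math.} 102 (1992), 249--264.
\bibitem{ER} P.~Erd\H os and R.~Rado, ``Intersection theorems for systems of
sets,'' {\it J.\ London Math.\ Soc.} 35 (1960), 85--90.
\bibitem{IMS} U.~Irmak, S.~Mihaylov and T.~Suel, ``Improved single--round
protocols for remote file synchronization,'' {\it Proc.\ IEEE INFOCOM}, 2005.
\end{thebibliography}

\end{document}
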